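# Convexity in Coupon Collection: Matroids and an Ehrhard-Type Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected time needed to collect a full set of coupons is a convex function of the sampling rates, and its reciprocal is concave. We ask for which other goals of the collector this remains true. We show that it does exactly when the winning collections are the spanning sets of a matroid. The main step is a sharp inequality of Ehrhard type. For a matroid of rank $r$, the probability that $m$ independent draws span becomes concave in the sampling distribution after composition with an inverse binomial tail. In particular, its $r$th root is concave. For $m=r$ this is the log-concavity of the basis polynomial. For $m>r$ it raises the exponent $1/m$, which the theory of Lorentzian polynomials provides, to the optimal one. We end with applications to networks, codes and non-exponential waiting times.

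## 1 Introduction

Among the examples surveyed by Aragón Artacho, Borwein, Martín-Márquez and Yao [3, §5.4] is the expected time $p_N$ needed to collect all of $N$ coupons. It is an alternating sum of fractions which turns out to be convex. A collector often wants less than everything: enough edges to connect a network, say, or enough vectors to span a space. We determine all goals for which convexity survives, and we find the best concavity inequality for the probability of success.

### 1.1 Preliminaries

Let $E:=\{1,\dots,N\}$, and let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^E$. We write $x(S):=\sum_{i\in S}x_i$ and identify symmetric matrices with bilinear forms.

A *target* is a family $\mathcal F$ of subsets of $E$ which is closed under supersets, with $E\in\mathcal F$ and $\varnothing\notin\mathcal F$. Its *rank* $r$ is the least size of a member. It is *matroidal* if it is the family of spanning sets of a matroid. Our matroid terminology follows [15].

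Set $\Delta:=\{x\in\mathbb R^E_{++}\mid x(E)<1\}$. For $x\in\overline\Delta$, a *draw* gives coupon $i$ with probability $x_i$, and is blank with probability $1-x(E)$. We put
$$P_m(x):=\mathbb P\big(\text{the set of coupons seen in $m$ independent draws lies in }\mathcal F\big).$$
This polynomial is nondecreasing in each coordinate. For $m\ge r$ it maps $\Delta$ into $(0,1)$.

In continuous time, let $Y_1,\dots,Y_N$ be independent standard exponential variables and let $x\in\mathbb R^E_{++}$. Coupon $i$ first arrives at time $Y_i/x_i$, so the *completion time* is
$$T(x):=\min_{S\in\mathcal F}\ \max_{i\in S}\ Y_i/x_i. \tag{1}$$
We define
$$\Phi(x):=\mathbb P(T(x)\le1),\qquad p(x):=\mathbb E\,T(x)=\int_0^\infty\big(1-\Phi(tx)\big)\,dt .$$
The map $t\mapsto\Phi(tx)$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$. The Poisson limit theorem gives
$$P_m(x/m)\to\Phi(x)\quad\text{as }m\to\infty. \tag{2}$$
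If $x(E)\le1$, we may perform the draws at the jump times of a unit Poisson process. This shows that $p(x)=\sum_{m\ge0}(1-P_m(x))$ is also the expected number of draws.

For $m\ge r\ge1$, the *binomial tail* and the *Poisson tail* are
$$G_{m,r}(s):=\sum_{j=r}^m\binom mj s^j(1-s)^{m-j},\qquad G_r(s):=\sum_{j\ge r}e^{-s}\frac{s^j}{j!}.$$
They are increasing bijections onto $(0,1)$, from $(0,1)$ and $(0,\infty)$ respectively. We have
$$G_{m,r}'(s)=r\binom mr s^{r-1}(1-s)^{m-r}, \tag{3}$$
and, for $m>r\ge2$,
$$G_{m,r}=sG_{m-1,r-1}+(1-s)G_{m-1,r},\qquad G_{m,r}'=m\,(G_{m-1,r-1}-G_{m-1,r}). \tag{4}$$

### 1.2 Structure of this paper

Section 2 poses the question and states the answer. Section 3 supplies two tools, one about matroids and one about binomial tails. We prove the Ehrhard-type inequality in Section 4 and complete the characterization in Section 5. Section 6 treats sharpness and applications.

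## 2 The convexity problem

For $\mathcal F=\{E\}$, the function $p$ is
$$p_N(x)=\sum_{\varnothing\ne S\subseteq E}\frac{(-1)^{|S|-1}}{x(S)}.$$
Affleck asked whether it is convex. Hijab's representation $p_N(x)=\mathbb E\max_iY_i/x_i$ shows that it is, and in fact $1/p_N$ is concave; see [3, §5.4] and [7, §1.7]. Sendov and Zitikis [16] studied the sums obtained on replacing $t\mapsto1/t$ by completely monotone and Bernstein functions. Formulas for expected recovery times under other targets appear in recent work on coded coupon collection [4, 9]. This suggests the following question.

> *For which targets is the expected completion time a convex function of the rates?*

Hijab's argument does not extend, since the minimum in (1) destroys convexity of the integrand. The conclusion can fail as well.

**Example 2.1 (Two terminals in a triangle).** Let the minimal members of $\mathcal F$ be $\{1\}$ and $\{2,3\}$. One may picture the coupons as the edges of a triangle, with the goal of joining the two ends of edge $1$. Then
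$$p(x)=\frac1{x_1+x_2}+\frac1{x_1+x_3}-\frac1{x_1+x_2+x_3}.$$
The second derivative of $t\mapsto p(1,t,t)$ is $4(1+t)^{-3}-8(1+2t)^{-3}$, which is negative for small $t>0$. So $p$ is not convex. ◇

**Theorem 2.2 (Convexity characterizes matroids).** *For a target $\mathcal F$ of rank $r$, the following are equivalent.*

1. *$\mathcal F$ is matroidal.*
2. *$G_{m,r}^{-1}\circ P_m$ is concave on $\Delta$ for every $m\ge r$.*
3. *$P_m^{1/r}$ is concave on $\Delta$ for every $m\ge r$.*
4. *$G_r^{-1}\circ\Phi$ is concave on $\mathbb R^E_{++}$.*
5. *$1/p$ is concave on $\mathbb R^E_{++}$.*
6. *$p$ is convex on $\mathbb R^E_{++}$.*

Assertions 2 and 3 extend to $\overline\Delta$ by continuity, and so cover sampling without blanks. Assertions 2 and 4 have the form of Ehrhard's inequality for Gaussian measure [10]: a probability becomes concave when it is measured on the scale of an extremal case. Here the extremal case is that of a collector who is satisfied by any $r$ nonblank draws.

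**Remark 2.3 (The closest earlier results).** For a matroid, $P_r$ is a multiple of the basis polynomial. So for $m=r$, assertions 2 and 3 are the log-concavity theorem of Anari, Oveis Gharan and Vinzant [2] and of Brändén and Huh [8].

For $m>r$, the homogenization of $P_m$ is the exponential generating polynomial of an M-convex set, up to a constant factor. Hence [8, Theorems 2.30 and 3.10] give concavity of $P_m^{1/m}$. Together with (2) and Lemma 5.1 below, this would be enough to pass from assertion 1 to assertion 5. However, the exponent $1/m$ degenerates as $m$ grows, whereas the exponent $1/r$ is optimal for every $m$ (see Section 6.1).

To our knowledge, the characterization and the sharp inequalities for $m>r$ are new. We do not know of assertions 2 and 4 in the literature even for $\mathcal F=\{E\}$. ◇

## 3 Basis polynomials & binomial tails

### 3.1 The basis polynomial

For a matroid $M$ of rank $r$, let
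$$b(x):=\sum_{B\text{ basis}}\ \prod_{i\in B}x_i,\qquad w:=(r!\,b)^{1/r}.$$
Thus $P_r=w^r$. Let $\pi$ be the linear map which discards loops and adds up the coordinates in each parallel class. Both $b$ and $P_m$ are obtained from the corresponding functions of the simplification of $M$ by composing with $\pi$.

**Fact 3.1.** (See [2, 8], and [13] for strictness.) *Let $M$ be simple of rank $r\ge2$, let $x\in\mathbb R^E_{++}$, and put $H:=\nabla^2b(x)$. Then $H$ has one positive and $N-1$ negative eigenvalues. Consequently,*
$$H(v,v)\le\frac{H(x,v)^2}{H(x,x)},\quad\text{with equality if and only if }v\in\mathbb Rx, \tag{5}$$
*and $\nabla^2w(x)$ is negative semidefinite with kernel $\mathbb Rx$.*

For completeness we include the standard eigenvalue argument; compare [1, 17].

*Proof.* Euler's identity gives $Hx=(r-1)\nabla b(x)$ and $H(x,x)=r(r-1)b(x)>0$. So the stated signature implies (5). It also implies the last assertion, because
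$$\nabla^2w(x)(v,v)=\frac{w(x)}{r\,b(x)}\Big(H(v,v)-\frac{H(x,v)^2}{H(x,x)}\Big).$$

We find the signature by induction on $r$. For $r=2$, the matrix $H$ has zeros on the diagonal and ones elsewhere, so its eigenvalues are $N-1,-1,\dots,-1$.

Let $r\ge3$ and $H_i:=\nabla^2\partial_ib(x)$. The polynomial $\partial_ib$ is the basis polynomial of the loopless matroid $M/i$. Let $\pi_i$ add up the coordinates in each parallel class of $M/i$. By induction, $H_i$ satisfies the inequality in (5), with equality only if $\pi_iv\in\mathbb R\pi_ix$. Euler's identity gives
$$\sum_ix_iH_i=(r-2)H,\qquad H_i(x,v)=(r-2)(Hv)_i.$$
With $K:=\operatorname{diag}\big(x_i/(Hx)_i\big)$, it follows that
$$H(v,v)\le\langle Hv,KHv\rangle. \tag{6}$$

The matrix $KH$ is similar to $K^{1/2}HK^{1/2}$, so its eigenvalues $\mu$ are real and have the same signs as those of $H$. By (6) they satisfy $\mu\le\mu^2$. The off-diagonal entries of $KH$ are positive, since $M$ is simple, and $KHx=x$. By the Perron–Frobenius theorem, $1$ is the largest eigenvalue and is simple. All other eigenvalues are therefore nonpositive.

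Finally, suppose that $Hv=0$. Then equality holds in (6), so $\pi_iv\in\mathbb R\pi_ix$ for every $i$. Since $H_i(x,v)=0<H_i(x,x)$, we get $\pi_iv=0$. Thus $v(E\setminus\{i\})=0$ for every $i$, whence $v=0$. ∎

### 3.2 A convexity property of binomial tails

Fix $m>r\ge2$. Define
$$W_\beta:=\beta\,G_{m-1,r-1}+(1-\beta)\,G_{m-1,r},\qquad \Omega:=\{(s,\beta)\in(0,1)\times(0,\infty)\mid W_\beta(s)<1\}.$$
Note that $\beta$ may exceed $1$. Since $G_{m-1,r-1}>G_{m-1,r}>0$ on $(0,1)$, the function
$$\psi(s,\beta):=G_{m-1,r-1}^{-1}\big(W_\beta(s)\big)$$
is well defined and smooth on the open set $\Omega$, and $\psi_\beta>0$. Subscripts on $\psi$ denote partial derivatives.

The next lemma is in the spirit of van Zwet's convex ordering of gamma distributions [18].

**Lemma 3.2.** *We have $\psi_{ss}\ge0$ on $\Omega$.*

*Proof.* Fix $\beta>0$, and write $W:=W_\beta$, $V:=G_{m-1,r-1}$ and $d:=m-r\ge1$. By (3) there are positive constants $c_1,c_2$ such that
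$$V'(s)=c_1s^{r-2}(1-s)^d,\qquad W'(s)=c_2s^{r-2}(1-s)^{d-1}k(s),$$
where $k(s):=\beta(r-1)(1-s)+(1-\beta)d\,s$.

The function $k$ is affine and $k(0)>0$. Let $\omega$ be its zero in $(0,1)$ if there is one, and let $\omega:=1$ otherwise. Then $W'>0$ on $(0,\omega)$. Also $W\ge W(1)=1$ on $[\omega,1]$.

Suppose that $\psi_{ss}(s_0,\beta)<0$ at some point of $\Omega$. Then $s_0<\omega$. Let $\ell$ be the tangent line of $\psi(\cdot,\beta)$ at $s_0$. It has positive slope, so there are $a<s_0<c$ with $\ell(a)=0$ and $\ell(c)=1$. On the interval $I:=(\max\{a,0\},\min\{c,\omega\})$ put
$$D:=W-V\circ\ell,\qquad L:=\log\frac{W'}{(V\circ\ell)'}.$$
The functions $D'$ and $L$ have the same sign. Since $W=V\circ\psi(\cdot,\beta)$ near $s_0$,
$$D(s_0)=L(s_0)=0,\qquad L'(s_0)=\frac{\psi_{ss}(s_0,\beta)}{\psi_s(s_0,\beta)}<0. \tag{7}$$
We make two observations.

(a) *$L$ is positive somewhere to the right of $s_0$.* By (7), $D$ is negative just to the right of $s_0$. If $\omega\le c$, then $D(\omega)\ge0$, so $D'$ is positive somewhere in $(s_0,\omega)$. If $c<\omega$, then $W'(c)>0=V'(1)$, so $L(s)\to+\infty$ as $s\uparrow c$.

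(b) *If $a>0$, then $L$ is negative somewhere to the left of $s_0$.* Indeed, $D(a)=W(a)>0=D(s_0)$.

We now change to the variable $\sigma:=(s-a)/(c-s)$, which is positive and increasing on $I$. Every affine function $f$ satisfies
$$\frac{f(s)}{c-s}=\frac{f(a)+f(c)\sigma}{c-a}.$$
Apply this to $f_1(s):=s$, $f_2(s):=1-s$ and $f_3:=k$, and put $q_j:=f_j(a)+f_j(c)\sigma$. Each $q_j$ is positive on $I$, and
$$L=(r-2)\log\frac{q_1}{\sigma}+(d-1)\log q_2+\log q_3+\text{const}.$$
Hence, with $\rho_j:=f_j(c)\sigma/q_j$,
$$\sigma^2L_{\sigma\sigma}=(r-2)(1-\rho_1^2)-(d-1)\rho_2^2-\rho_3^2. \tag{8}$$

If $a\le0$, then $\rho_1=c\sigma/(a+c\sigma)\ge1$. By (8), $L$ is concave in $\sigma$. This contradicts (7) and (a).

If $a>0$, then $0<a<\omega$, so every $f_j(a)$ is positive. Therefore
$$|\rho_j|=\frac{|f_j(c)|}{f_j(a)/\sigma+f_j(c)}$$
is nondecreasing in $\sigma$, and the expression (8) is nonincreasing. On the other hand, (b), (7) and (a) show that $L_\sigma$ takes the signs $+,-,+$ in this order. So $L_{\sigma\sigma}$ is negative at one point and positive at a later one, again a contradiction. ∎

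## 4 An Ehrhard-type inequality

For a matroid of rank $r$ and an integer $m\ge r$, write $u:=G_{m,r}^{-1}\circ P_m$. This is a smooth function on $\Delta$.

**Theorem 4.1 (Ehrhard-type inequality for matroids).** *For every matroid of rank $r\ge1$ and every $m\ge r$, the function $u$ is concave on $\Delta$. If the matroid is simple and $m>r\ge2$, then $\nabla^2u$ is negative definite throughout $\Delta$.*

We first prove negative definiteness near the origin, and then show that it cannot be lost along a ray. The second step is a maximum principle for the largest eigenvalue, of the kind introduced by Hamilton [11]. A maximum principle also underlies Borell's proof of the Gaussian inequality [6].

### 4.1 Near the origin

**Lemma 4.2.** *Let $M$ be simple, let $m>r\ge2$, and let $x\in\Delta$. Then $\nabla^2u(tx)$ is negative definite for all sufficiently small $t>0$.*

*Proof.* Put $d:=m-r$, and draw repeatedly from the distribution $tx$. The closure of the set of coupons seen runs through a chain of flats $\varnothing=F_0\subset\dots\subset F_r=E$. The law of this chain does not depend on $t$. Put
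$$R_k:=x(E\setminus F_k),\qquad \Pi:=R_0R_1\cdots R_{r-1},\qquad \Sigma:=R_0+\dots+R_{r-1}.$$
Given the chain, the waiting times between its steps are independent and geometric, with success probabilities $tR_k$. Hence
$$P_m(tx)=\mathbb E\sum_{\substack{j_0,\dots,j_{r-1}\ge0\\ j_0+\dots+j_{r-1}\le d}}\ \prod_{k=0}^{r-1}tR_k(1-tR_k)^{j_k}.$$
The sum has $\binom mr$ terms, and each $j_k$ has average $d/(r+1)$ over them. Therefore
$$P_m(tx)=\binom mr t^r\Big(\mathbb E\Pi-\frac{d\,t}{r+1}\,\mathbb E[\Pi\Sigma]+O(t^2)\Big). \tag{9}$$
The same count for $r$ draws gives $\mathbb E\Pi=P_r(x)=w(x)^r$.

By (3), the function
$$\gamma(s):=\Big(G_{m,r}(s)\Big/\binom mr\Big)^{1/r}=s-\frac d{r+1}s^2+O(s^3)$$
extends analytically across $0$ and is invertible there. Moreover, $t^{-r}P_m(tx)$ is a polynomial in $(t,x)$ which is positive at $t=0$. So $u(tx)$ extends analytically in $(t,x)$ across $t=0$, and (9) gives
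$$u(tx)=t\,w(x)+t^2z(x)+O(t^3),\qquad z:=\frac d{r+1}\Big(w^2-\frac{\mathbb E[\Pi\Sigma]}{r\,w^{r-1}}\Big). \tag{10}$$

Since $R_0>R_1$, the arithmetic–geometric mean inequality gives $\Sigma>r\Pi^{1/r}$. By Jensen's inequality,
$$\mathbb E[\Pi\Sigma]>r\,\mathbb E\big[\Pi^{1+1/r}\big]\ge r\,w^{r+1}.$$
Thus $z(x)<0$. As $z$ is homogeneous of degree two, $\nabla^2z(x)(x,x)=2z(x)<0$.

Differentiating (10) twice in $x$, we obtain
$$t\,\nabla^2u(tx)=\nabla^2w(x)+t\,\nabla^2z(x)+O(t^2).$$
Consider these quadratic forms on the unit sphere. In a small open neighborhood of $\pm x/\|x\|$, the form $\nabla^2z(x)$ is at most a negative constant, and $\nabla^2w(x)$ is nonpositive. Outside that neighborhood, $\nabla^2w(x)$ is at most a negative constant by Fact 3.1. The conclusion follows. ∎

### 4.2 Propagation along rays

*Proof of Theorem 4.1.* We use induction on $r$. If $r=1$, then $u(x)$ is the sum of the $x_i$ over the non-loops, which is linear.

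Let $r\ge2$. Composition with the linear map $\pi$ preserves concavity, so we may assume that $M$ is simple. If $m=r$, then $u=w$, which is concave by Fact 3.1. So assume that $m>r$.

*Step 1: an identity for contractions.* For $i\in E$, let $Q_i(y)$ be the probability that coupon $i$, together with $m-1$ draws from $y$, spans $M$. This is the function $P_{m-1}$ of the matroid $M/i$, where draws of $i$ count as blanks. That matroid has rank $r-1$, so by induction
$$u_i:=G_{m-1,r-1}^{-1}\circ Q_i$$
is concave on $\Delta$.

The probability of spanning is symmetric and multi-affine in the distributions of the $m$ draws. Consequently
$$\langle\nabla P_m(y),e_i-y\rangle=m\big(Q_i(y)-P_m(y)\big).$$
Define
$$\beta_i(y):=u(y)+\langle\nabla u(y),e_i-y\rangle.$$
Substituting $P_m=G_{m,r}\circ u$ and using (4), we find
$$Q_i=G_{m,r}(u)+\tfrac1m\,G_{m,r}'(u)\,(\beta_i-u)=W_{\beta_i}(u).$$
Since $Q_i<1$, at every point where $\beta_i>0$ we have $(u,\beta_i)\in\Omega$ and
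$$u_i=\psi(u,\beta_i). \tag{11}$$

*Step 2: a first zero of the largest eigenvalue.* Fix $x\in\Delta$. For $0<t\le1$, let $\lambda(t)$ be the largest eigenvalue of $\nabla^2u(tx)$. This function is locally Lipschitz, and by Lemma 4.2 it is negative on some interval $(0,t_0]$. We must show that $\lambda(1)<0$. Suppose not, and let $t_1\in(t_0,1]$ be the first zero of $\lambda$.

On $(0,t_1]$, the function $t\mapsto u(tx)$ is strictly concave, and it tends to $0$ as $t\downarrow0$. Hence $u(y)>\langle\nabla u(y),y\rangle$ on the segment $J:=\{tx\mid t_0\le t\le t_1\}$. Since $\partial_iu\ge0$, it follows that $\beta_i>0$ on $J$. So (11) holds in a neighborhood of $J$, and $(u,\beta_i)$ maps $J$ to a compact subset of $\Omega$.

*Step 3: a differential inequality.* Let $y=tx\in J$, and let $v$ be a unit eigenvector of $\nabla^2u(y)$ for $\lambda=\lambda(t)$. Let primes denote derivatives at $y$ in the fixed direction $v$. Then
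$$u''=\lambda,\qquad \beta_i'=\lambda\langle v,e_i-y\rangle,\qquad \beta_i''=\nabla^3u(y)(v,v,e_i-y)-\lambda.$$
Differentiating (11) twice and using the concavity of $u_i$ gives
$$0\ge\psi_\beta\,\beta_i''+\psi_{ss}\,(u')^2+\big[\psi_s\,u''+2\psi_{s\beta}\,u'\beta_i'+\psi_{\beta\beta}\,(\beta_i')^2\big].$$
The second term is nonnegative by Lemma 3.2. Every term in the bracket is $\lambda$ times a quantity which is bounded on $J$, uniformly in $v$. Also $\psi_\beta$ has a positive lower bound there. So there is a constant $C_0\ge0$, independent of $i$, $t$ and $v$, such that
$$\nabla^3u(y)(v,v,e_i-y)\le C_0|\lambda|.$$

Multiply this by $y_i$ and sum over $i$. We have $\sum_iy_i(e_i-y)=t\,(1-y(E))\,x$ and $t(1-y(E))\ge t_0(1-x(E))>0$. Hence, for another constant $C$,
$$\nabla^3u(tx)(v,v,x)\le C|\lambda(t)|. \tag{12}$$

Suppose that $\lambda$ is differentiable at $t\in(t_0,t_1)$. The function $\tau\mapsto\lambda(\tau)-\nabla^2u(\tau x)(v,v)$ is nonnegative and vanishes at $\tau=t$. So the left side of (12) equals $d\lambda/dt$.

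We conclude that $d\lambda/dt\le-C\lambda$ almost everywhere on $[t_0,t_1]$. Thus $e^{Ct}\lambda(t)$ is nonincreasing on this interval, which forces $\lambda(t_1)<0$. This contradiction completes the proof. ∎

## 5 The expected completion time

### 5.1 From probabilities to expectations

**Lemma 5.1.** *Let $\Psi:\mathbb R^E_{++}\to(0,1)$ be quasiconcave. Suppose that, for every $x$, the map $t\mapsto\Psi(tx)$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$, and that*
$$h(x):=\int_0^\infty(1-\Psi(tx))\,dt$$
*is finite. Then $h$ is convex and $1/h$ is concave.*

*Proof.* We recall the usual gauge argument. Let $q>0$ be homogeneous of degree $-1$, and suppose that $\{q\le1\}$ is convex. Given $x$ and $y$, put $a:=1/q(x)$ and $c:=1/q(y)$. Both $x/a$ and $y/c$ lie in $\{q\le1\}$, and hence so does $(x+y)/(a+c)$. This says that $1/q(x+y)\ge a+c$. So $1/q$ is concave, and therefore $q$ is convex.

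For $\theta\in(0,1)$, define the quantile $q_\theta(x)$ by $\Psi(q_\theta(x)x)=\theta$. It is homogeneous of degree $-1$, and $\{q_\theta\le1\}=\{\Psi\ge\theta\}$ is convex. Thus each $q_\theta$ is convex, and so is $h=\int_0^1q_\theta\,d\theta$. Applying the gauge argument to $h$ shows that $1/h$ is concave. ∎

For the log-concave function $\Psi(x)=\prod_i(1-e^{-x_i})$, this lemma alone recovers the known results on $p_N$.

### 5.2 A single obstruction

For disjoint sets $C,D\subseteq E$, the family
$$\{S\subseteq E\setminus(C\cup D)\mid S\cup C\in\mathcal F\}$$
is a *minor* of $\mathcal F$. We denote it by $\mathcal F/C$ when $D=\varnothing$. A minor of a minor is again a minor. The next lemma is an elementary reformulation of the matroid axioms.

**Lemma 5.2.** *A target which is not matroidal has a minor isomorphic to the target of Example 2.1.*

*Proof.* Call a family *pure* if all its minimal members have the same size. By duality, $\mathcal F$ is matroidal exactly when the complements of its members are the independent sets of a matroid. By the usual axiom on maximal independent subsets, this holds exactly when every $\mathcal F/C$ is pure.

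So $\mathcal F$ has an impure minor. Choose one, $\mathcal G$, with the smallest ground set. Let $A$ and $B$ be minimal members of $\mathcal G$ with $|A|<|B|$; note that $A\neq\varnothing$. Contracting an element of $A\cap B$, or deleting an element outside $A\cup B$, would preserve impurity. Hence $A$ and $B$ partition the ground set.

For $j\in B$, the family $\mathcal G/\{j\}$ is pure and has $B\setminus\{j\}$ as a minimal member. So all its members have size at least $|B|-1$. It contains $A$, and therefore $|B|=|A|+1$.

Take $i\in A$. The family $\mathcal G/\{i\}$ is pure, has $A\setminus\{i\}$ as a minimal member, and contains $B$. So some $B'\subseteq B$ of size $|A|-1$ satisfies $B'\cup\{i\}\in\mathcal G$. If $B'$ contained an element $j$, then $(B'\setminus\{j\})\cup\{i\}$ would be a member of $\mathcal G/\{j\}$ of size $|B|-2$, which is impossible.

Thus $|A|=1$ and $|B|=2$. Any other minimal member would be a proper subset of $B$, so there is none. ∎

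*Proof of Theorem 2.2.* "1⇒2": This is Theorem 4.1.

"2⇒3": It suffices to show that $G^{1/r}$ is concave, where $G:=G_{m,r}$. Equivalently, we need $GG''\le(1-1/r)(G')^2$. Put $\eta:=(m-r)s/(1-s)$. By (3), $sG''/G'=r-1-\eta$, so the required inequality is
$$(r-1-\eta)\,G\le(r-1)\,sG'/r.$$
This is clear if $\eta\ge r-1$, so let $\eta<r-1$. The first term in the sum defining $G$ is $sG'/r$, and each ratio of consecutive terms is at most $\eta/(r+1)$. Hence
$$\Big(1-\frac\eta{r-1}\Big)G\le\Big(1-\frac\eta{r+1}\Big)G\le\frac{sG'}r,$$
as required.

"2⇒4": The increasing functions $s\mapsto G_{m,r}(s/m)$ converge pointwise to the strictly increasing function $G_r$. By (2), the concave functions $x\mapsto m\,G_{m,r}^{-1}(P_m(x/m))$ therefore converge pointwise to $G_r^{-1}\circ\Phi$.

"3⇒5" and "4⇒5": By (2), assertion 3 implies that $\Phi^{1/r}$ is concave. So under either assertion $\Phi$ is quasiconcave, and Lemma 5.1 applies.

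"5⇒6": The reciprocal of a positive concave function is convex.

"6⇒1": Suppose that $p$ is convex but $\mathcal F$ is not matroidal. Let $C$ and $D$ define the minor given by Lemma 5.2. Set $x_i:=n$ on $C$ and $x_i:=1/n$ on $D$, and let $n\to\infty$ with the other three rates fixed.

The variable (1) converges almost surely to the completion time of the minor. Since $E\setminus D\in\mathcal F$, it is dominated by the value of $\max_{i\notin D}Y_i/x_i$ at $n=1$, which is integrable. So the function in Example 2.1 is a pointwise limit of convex functions, a contradiction. ∎

## 6 Other results

### 6.1 Sharpness

The exponent $1/r$ cannot be increased for any matroid or any $m\ge r$. Indeed, $P_m(tx)$ has order $t^r$ as $t\downarrow0$, while a positive concave function of $t$ cannot be $o(t)$.

Theorem 4.1 is optimal in a stronger sense too. It implies every inequality of its kind which depends only on $m$ and $r$.

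**Corollary 6.1 (The optimal scale).** *Let $m\ge r\ge1$, and let $\varphi:(0,1)\to\mathbb R$ be continuous and nondecreasing. Then $\varphi\circ P_m$ is concave on $\Delta$ for every matroid of rank $r$ if and only if $\varphi\circ G_{m,r}$ is concave.*

*Proof.* "⇐": Write $\varphi\circ P_m=(\varphi\circ G_{m,r})\circ u$ and apply Theorem 4.1.

"⇒": Take the uniform matroid of rank $r$ on $N$ elements. As $N\to\infty$, we have $P_m(s/N,\dots,s/N)\to G_{m,r}(s)$, because the probability of a repeated coupon tends to zero. Concavity passes to the limit. ∎

### 6.2 Networks and codes

**Example 6.2 (Network reliability).** In a connected graph on $n\ge2$ vertices, let the edges fail independently, edge $i$ with probability $e^{-x_i}$. The probability that the graph stays connected is the function $\Phi$ of the graphic matroid. Hence $G_{n-1}^{-1}\circ\Phi$ and $\Phi^{1/(n-1)}$ are concave. ◇

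**Example 6.3 (Minimum spanning trees).** Give the elements of a matroid the weights $Y_i/x_i$. By the greedy algorithm, the $k$th smallest weight in a minimum basis is the first time at which the collected set has rank $k$. The sets of rank at least $k$ are the spanning sets of a truncation of the matroid. Summing over $k$, we see that the expected weight of a minimum basis is convex in $x$. ◇

**Corollary 6.4 (Uniform sampling).** *Let $M$ be simple of rank $r\ge2$, with a transitive automorphism group. Let $\bar x:=(1/N,\dots,1/N)$. Then $P_m(x)\le P_m(\bar x)$ for all $x\in\overline\Delta$ and all $m$. Moreover, $p(x)>p(\bar x)$ for every positive probability vector $x\ne\bar x$.*

*Proof.* By monotonicity we may assume that $x(E)=1$. The average of the orbit of $x$ is then $\bar x$, and $u$ is invariant and concave. This proves the first claim for $m\ge r$; for $m<r$ both sides vanish.

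If $x$ is positive and $x\neq\bar x$, the same argument gives $P_m(x/2)\le P_m(\bar x/2)$. By Theorem 4.1 this inequality is strict for $m>r$. Now sum over $m$ and use the homogeneity of $p$. ∎

For the projective geometry of $\mathbb F_q^r$, the corollary shows that independent, identically distributed vectors need on average at least $\sum_{j<r}(q^r-1)/(q^r-q^j)$ draws to span. This gives the optimality of simplex codes in the coverage depth problem considered in [5]. That consequence needs only the weaker concavity recalled in Remark 2.3, and we claim no priority for it.

### 6.3 Several copies of a coupon

Let $\mathcal J$ be a nonempty set of nonnegative integer vectors with coordinate sum $r\ge1$. It is *M-convex* if, whenever $\alpha,\alpha'\in\mathcal J$ and $\alpha_i>\alpha_i'$, some $j$ satisfies $\alpha_j<\alpha_j'$ and $\alpha-e_i+e_j\in\mathcal J$. A singleton is M-convex, so the next result covers the problem of collecting several complete sets [14].

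**Corollary 6.5.** *Let $\mathcal J$ be M-convex and let $m\ge r$. Let $P^{\mathcal J}_m(x)$ be the probability that the vector of coupon counts in $m$ draws dominates some member of $\mathcal J$. Then $G_{m,r}^{-1}\circ P_m^{\mathcal J}$ is concave on $\Delta$.*

*Proof.* We use Helgason's lifting [12]. Replace coupon $i$ by $n\ge r$ clones, each of probability $x_i/n$. We claim that the sets of clones whose count vector lies in $\mathcal J$ are the bases of a matroid.

Let $B,B'$ be two such sets, with counts $\alpha,\alpha'$, and take a clone of $i$ in $B\setminus B'$. If $\alpha_i\le\alpha_i'$, exchange it for a clone of $i$ in $B'\setminus B$. Otherwise exchange it for a clone of $j$ in $B'\setminus B$, where $j$ is given by M-convexity. This proves the claim.

The probability that some clone is drawn twice is at most $\binom m2/n$. So the spanning probability of this matroid tends to $P^{\mathcal J}_m(x)$ as $n\to\infty$. Apply Theorem 4.1 and pass to the limit. ∎

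### 6.4 Other waiting times

Having varied the target, we now vary the law of the $Y_i$. Convexity persists for all matroids exactly when the hazard rate is nonincreasing, so the exponential law is the borderline case.

**Proposition 6.6.** *Let $\Lambda$ be an increasing homeomorphism of $[0,\infty)$ with $\int_0^\infty e^{-\Lambda(t)}\,dt<\infty$. In (1), let the $Y_i$ be independent with $\mathbb P(Y_i>t)=e^{-\Lambda(t)}$. Then $x\mapsto\mathbb E\,T(x)$ is convex for every matroidal target if and only if $\Lambda$ is concave.*

*Proof.* "⇐": We have $\mathbb P(T(x)\le t)=\Psi(tx)$, where $\Psi(x):=\Phi(\Lambda(x_1),\dots,\Lambda(x_N))$ and $\Phi$ still refers to exponential variables. The function $\Phi$ is nondecreasing, and it is quasiconcave by Theorem 2.2. So $\Psi$ is quasiconcave, and Lemma 5.1 applies.

"⇒": Fix $\theta\in(0,1)$. Take $n$ pairs of coupons, with the matroidal target of meeting at least $k:=\lceil\theta n\rceil$ pairs. Give the two coupons in each pair the rates $a$ and $c$. Then $T$ is the $k$th smallest of $n$ independent integrable variables $Z_j$, where
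$$\mathbb P(Z_j>t)=e^{-\Lambda(ta)-\Lambda(tc)}.$$
As $n\to\infty$, $T$ converges in probability to the $\theta$-quantile $\tau(a,c)$ of $Z_1$. It also converges in mean, since the bound $T\le\sum_jZ_j/((1-\theta)n)$ gives uniform integrability. Hence $\tau$ is convex, and it is clearly symmetric.

Given $a,c>0$, choose $\theta$ so that $\tau(a,c)=1$, and put $\mu:=(a+c)/2$. Then $\tau(\mu,\mu)\le1$, and so
$$\Lambda(a)+\Lambda(c)=2\Lambda\big(\mu\,\tau(\mu,\mu)\big)\le2\Lambda(\mu).$$
Since $\Lambda$ is continuous, it is concave. ∎

## 7 Concluding comments

The convexity of $p_N$ is the free-matroid case of a property which all matroids have and all other targets lack. For matroids, choosing rates from a convex set so as to minimize the expected completion time is a convex program. After a change of scale, so is maximizing the chance of finishing by a given deadline.

For demands involving several copies of a coupon, Corollary 6.5 gives only a sufficient condition. Our converse does not carry over, because sending a rate to infinity supplies all copies of that coupon at once. We leave the characterization in that setting open.
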